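\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\Gamma}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\Pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\vskip .4cm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title[MATCHING PURSUIT WITH GAUSSIAN MATRICES]{EXACT UNIFORM RECOVERY BY MATCHING PURSUIT NEEDS $k^{2-o(1)}$ GAUSSIAN MEASUREMENTS.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Compressed sensing, Matching Pursuit, random matrices, spread measures.}

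\begin{abstract}
Let $\Phi$ be an $m\times N$ Gaussian matrix with normalized columns, where $m<N$ and $\log N=m^{o(1)}$. We prove that, with high probability, the largest $k$ for which Matching Pursuit converges to every $k$-sparse signal is $m^{1/2+o(1)}$. Thus exact uniform recovery needs $k^{2-o(1)}$ Gaussian measurements even with unlimited iterations, while $O(k\log N)$ are enough for Orthogonal Matching Pursuit. In fact, on a fixed support of size $m^{1/2+o(1)}$ the final errors of Matching Pursuit are dense in the null space of $\Phi$. The signals that we construct depend on the matrix, and we give no lower bound for their relative error.
\end{abstract}

\maketitle

\section{Introduction}

Compressed Sensing asks for procedures that compute a $k$-sparse vector $x\in\R^N$ from $y=\Phi x$, where $\Phi$ has $m<N$ rows. Recovery is \emph{uniform} when one matrix serves for all such vectors. Most uniform results rest on the following notion from \cite{CT}.

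\begin{defi}
The restricted isometry constant $\delta_k$ of $\Phi$ is the least number such that $\big|\norm{\Phi x}^2-\norm{x}^2\big|\le\delta_k\norm{x}^2$ for all $k$-sparse $x$.
\end{defi}

Gaussian matrices have $\delta_k=O(\sqrt{k\log N/m})$ with high probability when $m\ge Ck\log N$ (see \cite{BDDW}). This number of measurements gives uniform recovery by $\ell^1$ minimization.

The simplest greedy alternative is the Matching Pursuit (MP) of Mallat and Zhang \cite{MZ}. The usual way to prove that it recovers $x$ is to show that it never leaves the support of $x$. Gribonval and Vandergheynst \cite{GV}, following Tropp \cite{Tr}, do this for incoherent matrices (see also \cite[Section 2.5]{KR}). Hern\'andez and Vera \cite[Theorems 2.3 and 4.7]{HV} do it for MP and its stagewise weak versions \cite{BlDa} when $\delta_{k+1}$ is of order $k^{-1/2}$. For Gaussian matrices both conditions ask for about $k^2\log N$ measurements. With fewer measurements, \cite[Theorem 5.6]{HV} controls a finite number of iterations for one fixed signal. At the end of their Section 4, discussing the orthogonal algorithms, these authors point to the range where wrong indices are selected as the one of real interest.

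It is known that wrong indices do occur for some signals when $m$ is nearly linear in $k$ (see \cite{Don}, \cite{Ra}). This does not decide the recovery problem, since later iterations may correct them. For Orthogonal Matching Pursuit (OMP) they do: Zhang \cite{Zh} proved uniform recovery in $O(k)$ iterations from $O(k\log N)$ Gaussian measurements. MP also corrects its mistakes as long as the selected columns, together with those in the support of $x$, are linearly independent. To defeat it, a signal with $k$ entries must therefore lead it to more than $m-k$ wrong columns.

We prove that such signals exist as soon as $k$ is slightly larger than $\sqrt m$. So the quadratic number of measurements in \cite{GV} and \cite{HV} is, up to a factor $k^{o(1)}$, what MP really needs with Gaussian matrices when $\log N=m^{o(1)}$. The closest negative result that we know is due to Vogt \cite{Vo}, who builds particular matrices with the null space property for which MP fails. Polynomial rates for MP under sparse eigenvalue conditions are proved in \cite{LSK}, and worst case dictionaries are built in \cite{KS}. The view of MP as a chaotic map, which guides our proof, comes from \cite{DMA}.

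\

Section \ref{S2} recalls the algorithm and states the main result, Theorem \ref{t:main}. In Section \ref{S3} we run MP backwards from the null space and cancel the unwanted coordinates one at a time. This is a deterministic argument under three conditions on $\Phi$. The difficult condition is the existence of certain long sequences of columns, which we call \emph{bridges}.

In Section \ref{S4} we construct a random bridge whose vectors are not required to be columns. Section \ref{S5} bounds all the marginals of its law. In Section \ref{S6} a theorem of Frankston, Kahn, Narayanan and Park \cite{FKNP} turns these bounds into the existence of bridges among the columns of $\Phi$.

\

We write $\norm{\cdot}$ for the Euclidean norm, $\phi_i$ for the columns of $\Phi$, $G_{il}=\ip{\phi_i}{\phi_l}$, $\one_i$ for the coordinate vectors, and $\R^\G$ for the vectors supported on $\G$. The letter $C$ denotes absolute constants. The symbols $O$ and $o$ refer to $m\to\infty$ and are uniform in everything else.

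\section{Matching Pursuit with Gaussian Matrices.}\label{S2}

From now on the columns of $\Phi$ have norm one. We call $\Phi$ \emph{Gaussian} if they are obtained by normalizing independent standard Gaussian vectors of $\R^m$.

\begin{center}
MATCHING PURSUIT (MP)
\end{center}
Start with $x^0=0$ and $r^0=y=\Phi x$. For $n\ge1$:
\begin{itemize}
\item choose an index $i$ that maximizes $|\ip{\phi_i}{r^{n-1}}|$;
\item set $x^n=x^{n-1}+\ip{\phi_i}{r^{n-1}}\one_i$ and $r^n=y-\Phi x^n$.
\end{itemize}
In the absence of ties this is the algorithm SWMP of \cite{HV} with $\alpha=1$. On the range of $\Phi$ the norms $\max_i|\ip{\phi_i}{r}|$ and $\norm r$ are equivalent, so $\norm{r^n}$ decreases geometrically. Hence $x^n$ converges to a solution $x^\infty$ of $\Phi x^\infty=y$, and
\begin{equation}\label{e:tail}
\norm{x^\infty-x^n}\le C_\Phi\norm{r^n}
\end{equation}
with $C_\Phi$ depending only on $\Phi$. MP \emph{recovers} $x$ if $x^\infty=x$.

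\begin{thm}\label{t:main}
There is an absolute constant $C_*$ with the following property. Let $\Phi$ be an $m\times N$ Gaussian matrix, $2\le m<N$, and fix a set $\G$ of $k$ indices, where
\begin{equation}\label{e:hyp}
\sqrt m\;e^{C_*\sqrt{\log m}}\log N\le k\le m .
\end{equation}
With probability at least $1-1/N$, for all $x_*\in\R^N$, $z\in\ker\Phi$ and $\varepsilon>0$ there is a nonempty relatively open set of signals $x\in x_*+\R^\G$ such that
$$\norm{(x-x^\infty)-z}<\varepsilon,$$
however ties are broken.
\end{thm}

\begin{cor}\label{c:main}
Let $\Phi$ be as above, and let $k(\Phi)$ be the largest $k$ such that MP recovers all $k$-sparse signals. If the left side of \eqref{e:hyp} is at most $m$, then with probability at least $1-2/N$,
$$\Big\lfloor\sqrt{\frac{m}{24\log N}}\Big\rfloor\le k(\Phi)<\sqrt m\;e^{C_*\sqrt{\log m}}\log N .$$
In particular $k(\Phi)=m^{1/2+o(1)}$ when $\log N=m^{o(1)}$.
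\end{cor}

\Pf For the upper bound take $x_*=0$, $z\ne0$ and $\varepsilon=\norm z$. For the lower bound recall that a fixed unit vector $u$ satisfies
\begin{equation}\label{e:cap}
\mathbb P\{|\ip{\phi_i}{u}|\ge t\}\le2e^{-mt^2/2}.
\end{equation}
So $\max_{i\ne l}|G_{il}|\le\sqrt{6\log N/m}$ with probability at least $1-1/N$. By \cite{GV}, MP recovers all $k$-sparse signals when $(2k-1)\max_{i\ne l}|G_{il}|<1$. \eop

\begin{rem}
For $N=2m$ and the least $k$ in \eqref{e:hyp} we have $\delta_{k+1}\le k^{-1/2+o(1)}$ with high probability. Thus, for MP, the exponent $1/2$ in the condition of \cite[Theorem 2.3]{HV} cannot be lowered, even for typical matrices and even if wrong selections are tolerated.
\end{rem}

\begin{rem}
Let $x_*$ be supported on a set $\G'$ disjoint from $\G$, with $|\G'|\le N-m$, and take $z\in\ker\Phi$ equal to $x_*$ on $\G'$. Then $x^\infty$ is smaller than $\varepsilon$ on $\G'$. So a suitable signal on $\G$ hides $x_*$ from the algorithm.
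\end{rem}

\begin{rem}
We give no bound for $\norm x$ in Theorem \ref{t:main}, so the relative error may be extremely small. The theorem concerns exact and uniform recovery. It makes no claim on recovery to a prescribed relative accuracy, on a signal chosen independently of $\Phi$, or on the stagewise rule with $\alpha<1$.
\end{rem}

For the rest of the paper
$$D=\big\lceil e^{\sqrt{\log m}}\,\big\rceil .$$
This is $m^{o(1)}$ and grows faster than every power of $\log m$. By taking $C_*$ large in \eqref{e:hyp}, we may assume that $m$ is large, that $\log N\le\sqrt m/D$, and that $k\ge\sqrt m\,D^{C}\log N$ for any chosen absolute constant $C$.

\section{Running the Algorithm Backwards.}\label{S3}

\subsection{Three conditions on the matrix}
For distinct indices $a,b,c$, consider the plane $V=\spn(\phi_a,\phi_b,\phi_c)\cap\phi_c^\perp$ and the cone
$$\mathcal C=\big\{v\in V:\ \tfrac52\ip{\phi_a}{v}<\ip{\phi_b}{v}<\tfrac72\ip{\phi_a}{v}\big\}.$$
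Let $j$ be a fourth index. A \emph{word} is a sequence of unit vectors, or \emph{letters}, $\chi_0,\dots,\chi_{n+1}$, in which $\chi_0=\phi_c$, $\chi_n=\phi_j$, and consecutive letters are not orthogonal. The letter $\phi_j$ may occur several times. The other letters after $\chi_0$ are called \emph{free}. They are distinct, different from $\phi_a,\phi_b,\phi_c$, and include $\chi_{n-1}$ and $\chi_{n+1}$.

For $v\in V$ put $r_0=v$ and
\begin{equation}\label{e:word}
r_{i+1}=r_i+t_i\chi_i\qquad(0\le i\le n).
\end{equation}
For $i<n$ the coefficient $t_i$ is determined by $r_{i+1}\perp\chi_{i+1}$. The last one, $t_n$, is chosen so that the coefficients of $\phi_j$ add up to zero. All $r_i$ and $t_i$ are linear in $v$. Note that $t_i=\ip{\chi_i}{r_{i+1}}$ and that $r_i$ is the orthogonal projection of $r_{i+1}$ on $\chi_i^\perp$.

\begin{defi}\label{d:bridge}
A word is a \emph{bridge} if there are $v^+,v^-\in\mathcal C$ such that each $t_i$ has the same sign at $v^+$ and $v^-$, and:
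\begin{enumerate}
\item[(B1)] at $v^\pm$ and for all $i\le n$, $|\ip{\chi}{r_{i+1}}|<|t_i|$ for every $\chi\ne\chi_i$ among $\phi_a$, $\phi_b$ and the letters;
\item[(B2)] at $v^\pm$, $\norm{r_{i+1}}<m^{1/4}|t_i|$ for all $i\le n$, and $\ip{\chi_{n-1}}{r_{n+1}}>|t_n|/10$;
\item[(B3)] $\ip{\chi_{n+1}}{r_{n+1}}$ has strictly opposite signs at $v^+$ and $v^-$.
\end{enumerate}
\end{defi}

By convexity, (B1) and (B2) hold on the whole segment $[v^-,v^+]$. Read from right to left, a bridge is a run of MP that starts with no error at the index $j$ and still selects $j$. Our conditions on $\Phi$ are these.

\begin{enumerate}
\item[(G1)] $0<|G_{il}|\le m^{-1/4}$ for all $i\ne l$.
\item[(G2)] Let $J\subset\G$, $|J|\le D$. Let $u_1,u_2,u_3$ be orthonormal and within $m^{-2}$ of $\spn\{\phi_i:i\in J\}$. Then every box in $[-50,50]^3$ with sides parallel to the axes and volume at least $m^{-1/2}D^{-2}$ contains $\sqrt m\,(\ip{\phi_l}{u_1},\ip{\phi_l}{u_2},\ip{\phi_l}{u_3})$ for some $l\in\G\setminus J$.
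\item[(G3)] For all distinct $a,b,c\in\G$ and $j\notin\G$ there is a bridge whose free letters are columns indexed by $\G$, and for which (B1) holds for every column $\chi\ne\chi_i$ of $\Phi$.
\end{enumerate}

\begin{thm}\label{t:det}
If $m$ is large and $\Phi$ satisfies (G1), (G2) and (G3), then the conclusion of Theorem \ref{t:main} holds for $\Phi$.
\end{thm}

\subsection{The errors that lead to a given null vector}
Fix $x_*$, $z$ and $\varepsilon$. An iteration with index $i$ changes the error $e=x-x^n$ into
$$M_ie=e-g_i(e)\one_i,\qquad g_i(e)=\ip{\phi_i}{\Phi e}.$$
We call it \emph{strict} if $|g_i(e)|>|g_l(e)|$ for all $l\ne i$.

To work with cones, we add to $e$ a coordinate $e_0$ that $\Phi$ ignores and that the $M_i$ do not change. By \eqref{e:tail} there is an open ball $U\subset\R^N$ around $z$ such that, once the error is in $U$, its limit is within $\varepsilon$ of $z$. Let $\F\subset\R^{1+N}$ be the set of vectors from which finitely many strict iterations, possibly none, lead to $\{\lambda(1,u):\lambda>0,\ u\in U\}$. It is an open cone, and $e_0>0$ on it. By (G1),
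\begin{equation}\label{e:back}
e\in\F,\quad g_i(e)=0,\quad |t|\ge\tfrac32\max_l|g_l(e)|>0\quad\Longrightarrow\quad e+t\one_i\in\F .
\end{equation}
We will often use this together with $\max_l|g_l(e)|\le\norm{\Phi e}$.

Call $e$ \emph{admissible} if $e\in\F$ and there are $i,l\in\G$ with
$$g_i(e)=0,\qquad |g_l(e)|\ge\tfrac1{10}\max_{l'}|g_{l'}(e)|>0.$$
The neighborhood of $e$ contained in $\F$ may be very small. The next lemma enlarges a segment in it by choosing backward iterations, much as in the blenders of \cite{BD}.

\begin{lem}\label{l:approach}
Assume (G1) and (G2), and let $e$ be admissible. There are distinct $a,b,c\in\G$ and linear maps $T_\nu:V\to\R e+\R^\G$, $\nu\ge1$, such that for every $v\in\mathcal C$,
$$T_\nu v\in\F,\qquad g_c(T_\nu v)=0,\qquad \lim_{\nu\to\infty}T_\nu v=u(v),$$
where $u(v)$ is the vector supported on $\{a,b,c\}$ with $\Phi u(v)=v$.
\end{lem}

\Pf All coefficient vectors below belong to $\R e+\R^\G$.

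\emph{Step 1.} Let $i,l$ be as in the definition and $t=-g_l(e)/G_{il}$. By (G1) and \eqref{e:back}, $e+t\one_i\in\F$. At this vector $g_l=0$ and the largest correlation is $g_i=t$. So we can repeat the operation with $i$ and $l$ exchanged, and each repetition multiplies $|t|$ by at least $m^{1/4}$.

After many repetitions and a normalization we get $f\in\F$ such that $\norm{\Phi f}=1$, $g_i(f)=0$, and $\Phi f$ is within $m^{-4}$ of $\spn(\phi_i,\phi_l)$. Choose $f'$, supported on $i$, $l$ and a third index of $\G$, so that $\Phi f,\Phi f',\phi_i$ are orthonormal. Since $\F$ is open, there is $\theta_0>0$ with
\begin{equation}\label{e:seg}
f+\theta f'\in\F\qquad(|\theta|\le\theta_0).
\end{equation}
Let $d_J(f)$ be the distance from $\Phi f$ to the span of the columns indexed by $J$. With $J$ formed by our three indices,
\begin{equation}\label{e:near}
4d_J(f)+d_J(f')\le m^{-3},\qquad i\in J\subset\G,\quad|J|<D.
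\end{equation}

\emph{Step 2.} We now increase $\theta_0$, keeping the orthonormality, \eqref{e:seg} and \eqref{e:near}. By (G2) there is $l\in\G\setminus J$ with $\sqrt m\,(g_l(f),g_l(f'),G_{il})$ within $0.01$ of $(-2.5,-32,1)$ in each coordinate. Then $\xi=-g_l(f)/G_{il}\in[2,3]$ and $\zeta=-g_l(f')/G_{il}\ge30$. Put
$$\omega=\sqrt{1+\xi^2}\in[2.2,3.2],\qquad\omega'=\sqrt{1+\zeta^2/\omega^2}\ge9,\qquad\lambda=\frac{\xi\zeta}{\omega\omega'}\le\xi,$$
$$\tilde f=\frac{f+\xi\one_i}{\omega},\qquad\tilde f'=\frac{f'+\zeta\one_i}{\omega'}-\lambda\tilde f .$$
The vectors $\Phi\tilde f,\Phi\tilde f',\phi_l$ are orthonormal. For $|\theta|\le1/30$,
$$M_i(\tilde f+\theta\tilde f')=\frac{1-\theta\lambda}{\omega}f+\frac{\theta}{\omega'}f'$$
is a positive multiple of $f+\theta'f'$ with $|\theta'|\le|\theta|/2$. Its image under $\Phi$ has norm at most $0.5$, while $g_i(\tilde f+\theta\tilde f')\ge0.85$. By \eqref{e:back}, the pair $\tilde f,\tilde f'$ satisfies \eqref{e:seg} with $\min(2\theta_0,1/30)$ in place of $\theta_0$.

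For any $J\ni i$ we have $d_J(\tilde f)=d_J(f)/\omega$ and $d_J(\tilde f')\le d_J(f')/9+d_J(f)$. So the left side of \eqref{e:near}, which never exceeds $5$, is multiplied by at most $3/4$. Hence we can iterate, with $l$ in place of $i$. To keep \eqref{e:near}, let $J$ consist of the current index and the indices of the last $\lfloor D/2\rfloor$ repetitions, together with the initial three if there have been fewer repetitions. In finitely many repetitions we reach $\theta_0=1/30$. Call the current index $a$.

\emph{Step 3.} By (G2) there is $b\in\G\setminus J$ with
$$\sqrt m\,|g_b(f)|\le0.01,\qquad\sqrt m\,g_b(f')\in[1,2],\qquad|G_{ab}|\le\frac1{mD}.$$
Let $\bar f=f+\bar\theta f'$ satisfy $g_b(\bar f)=0$, so that $|\bar\theta|\le0.01$. Apply (G2) to $J\cup\{b\}$, the orthonormalization of $\Phi\bar f,\phi_a,\phi_b$, and a cube of side $1/D$. We get $c\in\G\setminus\{a,b\}$ with
$$\sqrt m\,\big(g_c(\bar f),G_{ac},G_{bc}\big)=(40,-1,-3)+o(1).$$
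For $s\in[3,5]$ define
$$\hat e(s)=\bar f+\theta(s)f'+s\one_a+t(s)\one_b,\qquad\theta(s)=-\frac{sG_{ab}}{g_b(f')}=O\Big(\frac1{D\sqrt m}\Big),$$
where $t(s)=(40-s)/3+o(1)$ is chosen so that $g_c(\hat e(s))=0$. Two applications of \eqref{e:back}, with indices $a$ and $b$, give $\hat e(s)\in\F$.

The map $\hat e$ is affine and $(g_a,g_b)=(s,(40-s)/3)+o(1)$ at $\hat e(s)$. So the ratio $g_b/g_a$ covers $[5/2,7/2]$. Therefore there is a linear map $S:V\to\spn(\hat e(3),\hat e(5))$ such that $Sv$ and $u(v)$ have the same $g_a,g_b,g_c$, and
$$Sv\in\F,\qquad\norm{\Phi Sv}\le5\ip{\phi_a}{v}\qquad(v\in\mathcal C).$$

\emph{Step 4.} Let $v\in\mathcal C$, normalized so that $(g_a,g_b,g_c)=(1,\varrho,0)$ at $u(v)$. After applying $M_b$, $M_a$ and $M_c$ in turn, this triple becomes
$$\Big(1+o(1),\,0,\,\frac{3\varrho+o(1)}{\sqrt m}\Big),\qquad\Big(0,\,o\big(\tfrac1m\big),\,\frac{3\varrho+1+o(1)}{\sqrt m}\Big),$$
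$$\frac{3\varrho+1}{m}\big(1+o(1),\,3+o(1),\,0\big).$$
So $M=M_cM_aM_b$ maps $u(\mathcal C)$ into itself and multiplies $g_a$ by at most $12/m$. Put $u_\nu=M^\nu u(v)$, $z_\nu=S\Phi u_\nu-u_\nu$ and $T_\nu v=u(v)+z_\nu$. Then $z_\nu\to0$. Moreover $g_a,g_b,g_c$ vanish at $z_\nu$, so $M_a,M_b,M_c$ fix it and
$$M^\nu T_\nu v=S\Phi u_\nu\in\F.$$
Finally, $\norm{\Phi z_\nu}\le5g_a(u_\nu)$, which is $O(1/m)$ times the value of $g_a$ at the start of any of the $\nu$ cycles. The displayed triples then show that each of the $3\nu$ iterations removes a coefficient at least $3/2$ times the norm of the remaining residual. By \eqref{e:back}, $T_\nu v\in\F$. \eop

\subsection{Proof of Theorem \ref{t:det}}
For an index $j\notin\G$ let $\lambda_j(e)=e_j-(x_*)_je_0$. We claim that for every admissible $e$ there is an admissible $e'\in\R e+\R^{\G\cup\{j\}}$ with $\lambda_j(e')=0$.

Take $a,b,c$ and $T_\nu$ from Lemma \ref{l:approach}, and a bridge from (G3). Given a vector with $g_c=0$, add to it successively multiples of the coordinate vectors of $\chi_0,\dots,\chi_n$. Choose each multiple but the last so that the correlation with the next letter vanishes, and the last so that $\lambda_j=0$. This defines a linear map $P$.

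At $u(v)$ these operations are those of \eqref{e:word}. Hence, for $v\in[v^-,v^+]$, strict iterations lead from $Pu(v)$ to $u(v)$. Now $T_\nu v\to u(v)$ uniformly on this segment, and all the inequalities in Definition \ref{d:bridge} and (G3) are strict. So for large $\nu$ they also hold when we start from $T_\nu v$. In particular $PT_\nu v\in\F$ on the whole segment. By (B3) there is a point $v$ at which $e'=PT_\nu v$ has zero correlation with $\chi_{n+1}$. By (B1) and (B2), $e'$ is admissible. This proves the claim.

For distinct $i,l\in\G$ and small $\eta>0$, the vector $(1,z+\eta(\one_l-G_{il}\one_i))$ is admissible. Apply the claim to each $j\notin\G$ in turn. An equation $\lambda_{j'}=0$ already obtained is preserved, because $\lambda_{j'}$ vanishes on $\R^{\G\cup\{j\}}$. After dividing by $e_0$ we get $(1,x)\in\F$ with $x\in x_*+\R^\G$. Since $\F$ is open, the theorem follows. \eop

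\section{A Random Bridge.}\label{S4}

We first explain the design; this paragraph is not used in the proofs. To make MP select $j$, a bridge needs about $\sqrt m$ letters with increasing coefficients of comparable size. A given column fits the next place in such a stretch with probability about $m^{-3/4}$, and only $m^{1/2+o(1)}$ columns are available. So we cannot choose the letters one by one. Instead we precede the long stretch by many shorter ones, and find the whole word at once.

In Sections \ref{S4} and \ref{S5}, $\phi_a,\phi_b,\phi_c,\phi_j$ are fixed unit vectors whose inner products have modulus at most $m^{-1/4}$.

\subsection{Levels and coefficients}
The free letters will be $\psi_p=\gamma_p/\norm{\gamma_p}$, with \emph{positions} $p=1,\dots,L$. The positions are divided into consecutive \emph{levels} $\ell=1,\dots,H$. Level $\ell$ has length $f_\ell$ and scale $\Lambda_\ell=m^{2\ell}$. The \emph{rank} $q_p\in[1,f_\ell]$ of $p$ is its place in its level.

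Let $d=\lfloor\sqrt m/1000\rfloor$ and define the integer $\beta_*$ by $D^{\beta_*}\le d<D^{\beta_*+1}$. For $\beta=1,\dots,\beta_*$, in this order, \emph{class} $\beta$ consists of $\lceil2^{\beta_*-\beta}dD^{-\beta}\rceil$ levels of length $D^\beta$. The last level has length $12d+4$ and forms class $\beta_*+1$. Thus the lengths do not decrease, and class $\beta$ has $2^{\beta_*-\beta}d$ positions up to a constant factor. Since $2^{\beta_*}\le\sqrt D$, we have $H=O(d/\sqrt D)$ and
\begin{equation}\label{e:sizes}
L\le D\sqrt m,\qquad m^{2H+5}\le e^d .
\end{equation}

In a level $\ell<H$ the \emph{nominal coefficient} of $p$ is $\bar t_p=q_p\Lambda_\ell$. In the last level the nominal coefficients, in units of $\Lambda_H$, are
\begin{gather*}
1,2,\dots,10d,\ \underline{11d},\ [12d],\ 13d+1,\dots,14d,\ \underline{15d},\ [16d],\\
17d+1,\dots,18d,\ \underline{19d},\ [-28d].
\end{gather*}
The entries in brackets are not positions. They are the three occurrences of $\phi_j$, and their sum is zero. The underlined positions are called \emph{closing}. Position $L$ follows the list, carries the last letter, and has no coefficient. All other positions, in all levels, are \emph{ordinary}.

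Let $\tau_0,\dots,\tau_{L-1}$ be independent, with $\tau_p$ uniform on an interval of length $w_p$:
\begin{itemize}
\item for $p=0$ the interval is $[10,11)$;
\item for an ordinary $p$ in level $\ell$ it starts at $\bar t_p$, and $w_p=\Lambda_\ell/D$;
\item for a closing $p$ it starts at $\Lambda_H$ times the next bracket, and $w_p=m^{-3}$.
\end{itemize}
Let $v_0\in\mathcal C$ have inner products $1$ and $3$ with $\phi_a$ and $\phi_b$. Put $v_1=v_0+\tau_0\phi_c$ and
\begin{equation}\label{e:rec}
v_{p+1}=\begin{cases}v_p+\tau_p\psi_p&p\text{ ordinary},\\[3pt]
v_p-\dfrac{\ip{\phi_j}{v_p}}{\ip{\phi_j}{\psi_p}}\,\psi_p+\tau_p\phi_j&p\text{ closing}.\end{cases}
\end{equation}
A \emph{step} is the addition of a multiple of one letter, and its result is a \emph{state}. A closing position makes two steps. We denote by $\pi_p$ the letter multiplied by $\tau_p$. We will always have $\gamma_p\perp v_p$, so each step is orthogonal to the previous state, as in \eqref{e:word}.

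\subsection{The choice of the letters}
The variables are drawn in the order $\tau_0,\gamma_1,\tau_1,\gamma_2,\dots$ Given the past, $\gamma_p$ is a standard Gaussian vector $\gamma$ of the hyperplane $v_p^\perp$, conditioned on the six events below.

\medskip
\noindent(E1) $|\ip{\gamma}{\phi_j}-\kappa_p|<1$. Here $K=2000$, $y_p=\sqrt m\ip{\phi_j}{v_p}/\bar t_p$, and $\kappa_p$ is $\max(K-y_p,-K)$ for ordinary $p$, $-y_p$ for closing $p$, and $0$ for $p=L$.

\medskip
\noindent(E2) $\sum W(\chi)e^{2|\ip{\gamma}{\chi}|}\le30\sum W(\chi)$, where $\chi$ runs over $\phi_a,\phi_b,\phi_c,\psi_1,\dots,\psi_{p-1}$ and
$$W(\chi)=\exp\Big(\sqrt m\Big(\frac{|\ip{\chi}{v_p}|}{(1+24/\sqrt m)|\tau_{p-1}|}-1\Big)\Big).$$

\noindent(E3) $\big|\norm\gamma-\sqrt m\big|<m^{1/4}$, $|\ip{\gamma}{\pi_{p-1}}|>1/D$, and $|\ip{\gamma}{v}|<\norm v\log m$ for every state $v$ produced so far.

\medskip
\noindent(E4) If $q_p\ge2$, then $\gamma\in S_p$, and $\gamma\notin S_{p'}$ for all $p'<p$ in the same level with $q_{p'}\ge2$. To define $S_p$, let $\ell$ be the level of $p$. Let $\bar v_p$ be the sum of the steps made in this level up to $v_p$, with each coefficient rounded down to a multiple of $\Lambda_\ell/D$. Then
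$$S_p=\big\{\gamma:|\ip{\gamma}{\bar v_p}|\le\Lambda_\ell\sqrt{q_p/D}\big\}.$$

\noindent(E5) For all $p_1\ge1$ and all integers $h\ge\log^2m$ with $p_1+h\le p$,
$$\dist\big(B_p,\ \spn\{B_{p'}:p_1+h\le p'<p\}\big)>\sqrt h/4 .$$
Here $B_p$ is the gradient of $\ip{\gamma_p}{v_p}$ with respect to $(\tau_{p_1},\tau_{p_1+1},\dots)$, when $v_p$ is computed from \eqref{e:rec} with $v_{p_1}$ and the $\gamma$'s held fixed. It depends only on $p_1$ and $\gamma_{p_1},\dots,\gamma_p$.

\medskip
\noindent(E6) If $p=L$, then $|\ip{\gamma}{r_{n+1}(v')}|>1/D$. At this point $\chi_0,\dots,\chi_n$ are known, so the maps in \eqref{e:word} are defined and injective. The vector $v'\in V$ is such that $r_n(v')$ is a unit vector orthogonal to $r_n(v_0)$; it is unique up to sign.

\medskip
After drawing $\gamma_p$ we \emph{abandon} the construction unless
\begin{equation}\label{e:R}
\text{the singular values of }(\phi_a,\phi_b,\phi_c,\phi_j,\psi_1,\dots,\psi_p)\text{ lie in }(1/2,2).
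\end{equation}
The next two lemmas show, by induction on $p$, that the conditioning is possible.

\begin{lem}\label{l:valid}
The following holds for the part of the construction that has been carried out.
\begin{enumerate}
\item[a)] $|\kappa_p|\le K+1$ and $\ip{\phi_j}{v_p}=o(\norm{v_p})$. For $p<L$ in level $\ell$, the coefficient of $\psi_p$ lies in $[q_p\Lambda_\ell,2q_p\Lambda_\ell]$, and
$$\norm{v_{p+1}}<R_{p+1}:=10\Lambda_\ell q_p^{3/2}.$$
Also $\norm{v_1}<R_1:=12$.
\item[b)] A step with coefficient $t$ gives a state $v$ with $\norm v\le m^{1/4}|t|/2$ and $|\ip{\chi}{v}|\le(1-m^{-1/2})|t|$, where $\chi$ is $\phi_a$, $\phi_b$ or any letter other than that of the step.
\end{enumerate}
\end{lem}

\Pf a) We have $y_1=o(1)$. For ordinary $p$, (E1) and (E3) show that $\sqrt m\ip{\phi_j}{v_{p+1}}/\bar t_p$ is within $2$ of $y_p+\kappa_p=\max(K,y_p-K)$. Nominal coefficients increase, so
$$0<y_{p+1}\le\max(K+2,\ y_p-K+2).$$
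Thus $y_p\le K+2$ up to the first closing position. Just after the first and the second occurrence of $\phi_j$ we have $0<y_p\le\sqrt m$, and $d>\sqrt m/(K-2)+1$ ordinary positions follow. Hence at every closing position $p$ the number $\sqrt m\ip{\phi_j}{v_p}/\bar t_{p-1}$ is within $2$ of $K$, and $1800\le y_p\le K$. By (E1), the coefficient of $\psi_p$ is then within $0.2\%$ of $\bar t_p$.

This gives the bounds for $\kappa_p$ and the coefficients. Those for the norms follow from Pythagoras' theorem; note that level $\ell$ starts from a state of norm at most $\Lambda_\ell/m$. Up to the first occurrence of $\phi_j$ we have $\ip{\phi_j}{v_p}=O(m^{-1/4}\norm{v_p})$. After it, $\ip{\phi_j}{v_p}=O(d\Lambda_H)$ and $\norm{v_p}\ge d^{3/2}\Lambda_H$.

b) The modulus of the coefficient grows at each step by a factor at least $1+24/\sqrt m$. The factor is at least $1.05$ when one of the two steps has letter $\phi_j$. The bound for $\norm v$ follows, since a level has at most $12d+6$ steps. The case $\chi=\phi_j$ follows from the proof of a), and the case of a letter drawn after $v$ follows from (E3).

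For the remaining $\chi$, which are $\phi_a,\phi_b,\phi_c$ and the free letters already drawn, except the letter of the step, we prove by induction that
$$\Psi:=\sum_\chi\exp\Big(\sqrt m\Big(\frac{|\ip{\chi}{v}|}{|t|}-1\Big)\Big)\le e^{-1}.$$
At the first step, and at steps with letter $\phi_j$, all the quotients are at most $0.96$, because $\ip{\chi}{\phi_j}=o(1)$. So $\Psi=o(1)$ there.

Consider a step with letter $\psi_p$. By the induction hypothesis, the sum of the $W(\chi)$ would be at most $2$ without the factor $1+24/\sqrt m$. This factor divides by at least $e^6$ each term with $|\ip{\chi}{v_p}|\ge|\tau_{p-1}|/2$, and the other terms add up to $o(1)$. By (E2) and (E3),
$$\Psi\le\sum W(\chi)e^{\sqrt m|\ip{\chi}{\psi_p}|}\le30\,(2e^{-6}+o(1))<e^{-1}.$$ \eop

\begin{lem}\label{l:prob}
\begin{enumerate}
\item[a)] Given the past, the intersection of (E1)--(E6) has probability at least $1/C$ for a standard Gaussian vector of $v_p^\perp$.
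\item[b)] The construction is abandoned with probability $o(1)$.
\item[c)] If it is not abandoned, the resulting word is a bridge.
\end{enumerate}
\end{lem}

\Pf a) By Lemma \ref{l:valid}, $\ip{\gamma}{\phi_j}$ has variance $1-o(1)$ and $\kappa_p$ is bounded. So the probability of (E1) is bounded below. For $\chi$ as in (E2), the covariance of $\ip{\gamma}{\chi}$ and $\ip{\gamma}{\phi_j}$ is $o(1)$. Hence the mean of $e^{2|\ip{\gamma}{\chi}|}$ given (E1) is at most $2e^{2+o(1)}\le15$. By Markov's inequality, (E2) has probability at least $1/2$ given (E1). It remains to see that each of the other events fails with probability $o(1)$. For (E3) this is clear, since $\dist(\pi_{p-1},\R v_p)\ge1/2$, except possibly when $p=1$ or $q_p=2$.

These two cases need a comment. For $p=1$ the distance is at least $1/5$, which is enough. For $q_p=2$ the state $v_p$ is almost parallel to $\pi_{p-1}$, and Pythagoras' theorem only gives $\dist(\pi_{p-1},\R v_p)\ge m^{-2}/2$. \emph{Accordingly, at the positions of rank $2$ the threshold $1/D$ in (E3) is to be read as $m^{-3}$.} With this convention (E3) fails with probability $o(1)$ at every position. Its cost is accounted for in Section \ref{S5}.

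For (E4) write $q=q_p$, $q'=q_{p'}$ and $\Lambda=\Lambda_\ell$. By \eqref{e:R}, $\norm{v_p-\bar v_p}\le C\Lambda\sqrt q/D$. Since $\gamma\perp v_p$, we get $\mathbb P\{\gamma\notin S_p\}\le C/D$. We next bound $\norm{\bar v_{p'}-\theta v_p}$ from below with \eqref{e:R}. We use the letters of rank less than $q'$ if $|\theta|\le1/2$, and those of rank in $[q',q)$ otherwise. This gives
$$\dist(\bar v_{p'},\R v_p)\ge C^{-1}\Lambda\,q'\sqrt{\min(q',q-q')},$$
and therefore
$$\sum_{p'}\mathbb P\{\gamma\in S_{p'}\}\le\frac{C}{\sqrt D}\sum_{q'<q}\frac1{\sqrt{q'\min(q',q-q')}}\le\frac{C\log m}{\sqrt D}.$$

For (E5), fix $p_1$ and $h$. Consider the variations $\dot\tau$ of $(\tau_{p_1},\dots,\tau_{p-1})$ that are orthogonal to the listed $B_{p'}$ and that change neither $\tau_i$ nor $\ip{\phi_j}{v_i}$ at any closing position $i<p$. They form a space of dimension at least $h-6$, determined by the past. On it the variation of $v_p$ is $\sum\dot\tau_i\psi_i$, of norm at least $\norm{\dot\tau}/2$. So the distance in (E5) is at least half the norm of the projection of $\gamma$ on a subspace of $v_p^\perp$ of dimension at least $h-7$. It is at most $\sqrt h/4$ with probability at most $e^{-h/C}$. There are at most $L^2$ pairs $(p_1,h)$.

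For (E6), projection on $\phi_j^\perp$ gives
$$\dist(r_{n+1}(v'),\R v_L)\ge\dist(r_n(v'),\R r_n(v_0))=1.$$

b) List the vectors as in \eqref{e:R}, replacing by $0$ those that are never drawn. Let $Q$ be the matrix whose row $p$ has entries $\ip{\psi_p}{\chi}$ for the $\chi$ that precede $\psi_p$, and zeros elsewhere. For a fixed unit vector $\xi\in\R^{L+4}$ we have $(Q\xi)_p=\ip{\psi_p}{\zeta_p}$, where $\zeta_p$ is determined by the past and $\norm{\zeta_p}\le2$ whenever $\gamma_p$ is drawn. By a), the conditional mean of $\exp(\ip{\gamma_p}{\zeta_p}^2/16)$ is at most $C$. Hence $\norm{Q\xi}^2\le CL/m$ with probability at least $1-e^{-3L}$.

A $1/2$-net with $5^{L+4}$ points gives $\norm Q=o(1)$ with probability $1-o(1)$. In that event the Gram matrix of the four fixed vectors and all the letters drawn is $I+o(1)$, so \eqref{e:R} never fails.

c) The steps of the construction are those of \eqref{e:word} at $v_0$, except that the last coefficient differs from $t_n(v_0)$ by at most $3m^{-3}$. Put $v^\pm=v_0\pm v'/m$. Each $r_i$ is an orthogonal projection of $r_{i+1}$, and $\norm{r_n(v')}=1$. So all $\norm{r_i(v')}$ and $|t_i(v')|$ are at most $3$.

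Thus $v^\pm\in\mathcal C$, and the states and coefficients at $v^\pm$ are within $O(1/m)$ of those of the construction. The margins in Lemma \ref{l:valid} b) are at least $10/\sqrt m$. This gives (B1) and the first part of (B2). The second part holds because the last two coefficients are close to $19d\Lambda_H$ and $-28d\Lambda_H$. Finally $|\ip{\gamma_L}{r_{n+1}(v_0)}|\le3m^{-3}$ by (E1), so (E6) gives (B3). \eop

\section{The Marginals of the Random Bridge.}\label{S5}

Let $\mu$ be the standard Gaussian measure on $\R^m$. All laws in this section are restricted to the event that the construction is not abandoned, and densities are taken with respect to powers of $\mu$.

\subsection{One interval of positions}

\begin{lem}\label{l:interval}
Let $A$ be a set of positions and let $I=[p_1,p_2]\subset A$ have $s$ elements. Let $h=1$ or $\log^2m\le h\le s$. Let $Z$ be the span of $\phi_a,\phi_b,\phi_c,\phi_j$ and the $\gamma_p$ with $p\in A$, $p<p_1$. Suppose that $\dist(v_{p_1},Z)\ge\rho>0$ whenever position $p_1$ is reached. Then, given that it is reached and given these $\gamma_p$, the density of $(\gamma_p)_{p\in I}$ is at most
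\begin{equation}\label{e:interval}
(CD)^s\,m^{3\sigma}\,\frac{R_{p_1}}{\rho}\Big(\frac\Delta\rho\Big)^{h-1}h^{-(s-h)/2}\prod_{p_1\le p<p_2}\frac{R_{p+1}}{w_p},
\end{equation}
where $\Delta^2=\sum_{p_1\le p<p_2}w_p^2$ and $\sigma$ is the number of positions of rank $2$ in $(p_1,p_2]$. If $p_1=1$, the same bound holds with $h=\rho=1$ and no hypothesis on the distance.
\end{lem}

\Pf Write $v_{p_1}=v^\parallel+v^\perp$ with $v^\parallel\in Z$ and $v^\perp\perp Z$, and condition also on $v^\parallel$ and $\norm{v^\perp}$. Every rule of the construction commutes with the orthogonal maps that fix $\phi_a,\phi_b,\phi_c,\phi_j$. So $v^\perp$ is uniformly distributed on a sphere of $Z^\perp$.

Call \emph{free chain} the process on $I$ in which $\gamma_p$ is standard Gaussian in $v_p^\perp$, without (E1)--(E6). By Lemma \ref{l:prob} a), the measure to be bounded is at most $C^s$ times the law of the free chain, restricted to $\norm{v_p}<R_p$ for $p\in I$ and to $(\gamma_p)_{p\in I}\in\Omega$. Here $\Omega$ is the open set of tuples such that:
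\begin{itemize}
\item the first two inequalities of (E3) hold, the second only for $p>p_1$ or $p=1$;
\item $\ip{\gamma_p}{\phi_j}\ne0$ at closing positions;
\item the $\psi_p$, together with the unit vectors that span $Z$, satisfy \eqref{e:R};
\item (E5) holds for this $p_1$ and $h$, if $h>1$.
\end{itemize}
On $\Omega$, the vectors $B_p$ with $p_1+h\le p\le p_2$ span a parallelepiped of volume at least
\begin{equation}\label{e:vol}
m^{-3\sigma}(\sqrt h/D)^{s-h}.
\end{equation}
For $h>1$ this is (E5). For $h=1$ they form a triangular matrix with diagonal entries $\ip{\gamma_p}{\pi_{p-1}}$.

As $\eta\to0$, the free chain is the limit in law of the chain in which $\gamma_p$ has law $\mu$ conditioned on $|\ip{\gamma_p}{v_p}|\le\eta$. For small $\eta$ this slab has measure at least $\eta/(2R_p)$ if $\norm{v_p}<R_p$. The measure of an open set is lower semicontinuous under convergence in law. Hence our density is at most
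\begin{equation}\label{e:slab}
C^s\prod_{p\in I}R_p\cdot\sup_{\eta>0}\ \sup_\Omega\ \eta^{-s}\,\mathbb P\big\{|\ip{\gamma_p}{v_p}|\le\eta\text{ for all }p\in I\big\}.
\end{equation}
In this probability the $\gamma_p$ are fixed, and only $v^\perp$ and $\tau=(\tau_{p_1},\dots,\tau_{p_2-1})$ are random. Since $v^\perp\perp\phi_j$, \eqref{e:rec} gives
$$\ip{\gamma_p}{v_p}=\ip{\gamma_p}{v^\perp}+\ip{B_p}{\tau}+\text{constant}.$$

The projection of a uniform unit vector of $Z^\perp$ on an $s$-dimensional subspace has Lebesgue density at most $(m/2\pi)^{s/2}e^{-m\norm\xi^2/4}$, because $L=o(m)$. The projections of the $\gamma_p$, $p\in I$, on $Z^\perp$ have least singular value at least $\sqrt m/3$. So, at the cost of a factor $2^s$, we may replace $(\ip{\gamma_p}{v^\perp})_{p\in I}$ by a Gaussian vector with covariance at least $\rho^2/5$ times the identity. Such a vector is the sum of a vector with independent $N(0,\rho^2/5)$ entries and an independent remainder. Integrating over the first $h$ of these entries gives a factor $(C\eta/\rho)^h$.

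For the other $s-h$ inequalities we integrate over $\tau$, which is uniform on a box of diameter $\Delta$. They confine the projection of $\tau$ on the span of the corresponding $B_p$ to a set whose volume is at most $(2\eta)^{s-h}$ divided by \eqref{e:vol}. The projection of the box on the orthogonal complement, of dimension $h-1$, has volume at most $\Delta^{h-1}$. Dividing by $\prod w_p$ and using \eqref{e:slab}, we obtain \eqref{e:interval}.

If $p_1=1$ we use $\tau_0$ in place of $v^\perp$. The $s$ inequalities then form a triangular system in $\tau_0,\dots,\tau_{p_2-1}$, and the same bound follows. \eop

The factor $m^{3\sigma}$ comes from the jump in scale at the beginning of a level. It is harmless for long intervals, but not for short ones. We therefore treat the beginning of each level separately.

\subsection{A gradual start for each level}\label{s:ramp}
We now complete the construction, replacing each jump by a short ramp. \emph{From here on, ``the random bridge'' means the completed construction.}

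Before level $\ell$ we insert a \emph{ramp}: a block of ordinary positions, not belonging to any level, whose nominal coefficients are $\Lambda_\ell2^{-g},\dots,\Lambda_\ell/4,\Lambda_\ell/2$. Here $g=O(\log m)$ is the largest integer for which the first of them is at least twice the preceding nominal coefficient; before level $1$ we take the latter to be $11$. At a ramp position we put $w_p=\bar t_p/D$ and impose (E1), (E2), (E3) and (E5). We continue to write $L$ for the total number of positions. Since $H\log m=o(d)$, \eqref{e:sizes} still holds.

The ramp makes two changes in the rules.
\begin{itemize}
\item In (E3) we use the threshold $1/D$ at \emph{all} positions. Indeed, consecutive coefficients now differ by a bounded factor, so $\dist(\pi_{p-1},\R v_p)\ge1/C$ for every $p$.
\item The state $v$ from which level $\ell$ starts now has norm $O(\Lambda_\ell)$ and is not negligible at small ranks. So we impose (E4), and define $S_p$, only for ranks larger than $D^2$, in place of ranks at least $2$. For these ranks $\norm v\le C\Lambda_\ell\sqrt{q_p}/D$. Hence the estimate $\norm{v_p-\bar v_p}\le C\Lambda_\ell\sqrt{q_p}/D$ used in Lemma \ref{l:prob} is unchanged.
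\end{itemize}

The proofs of Lemmas \ref{l:valid} and \ref{l:prob} apply with these two changes. Along a ramp the coefficients still grow by the required factor, and $y_p\le K+2$. Level $\ell$ starts from a state of norm at most $\Lambda_\ell$, so the bound $R_{p+1}$ is still valid in the levels, and $\norm v\le m^{1/4}|t|/2$ holds at every step. At a ramp position we take for $R_{p+1}$ twice the largest possible value of $\norm{v_{p+1}}$. By Pythagoras' theorem,
\begin{equation}\label{e:rampR}
R_{p+1}\le C\big(\bar t_p+\Lambda_{\ell-1}f_{\ell-1}^{3/2}\big)\le m\,w_p\qquad(\Lambda_0=f_0=1).
\end{equation}
Lemma \ref{l:interval} now holds \emph{without the factor $m^{3\sigma}$}, by the same proof.

We call \emph{block} $\ell$ the union of level $\ell$ and the ramp that \emph{follows} it; block $H$ is level $H$. Block $0$ is the first ramp. We write $F_\ell$ for the length of block $\ell$, so that $f_\ell\le F_\ell\le2f_\ell$ for $\ell\ge1$, and extend the rank $q_p$ to the whole block.

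\subsection{Arbitrary sets of positions}
Let $A$ be a set of positions. In block $\ell$, let $n_\ell$ be the largest $n\in[0,F_\ell]$ such that at least half of the first $n$ positions belong to $A$. We call the first $n_\ell$ positions the \emph{prefix} of the block. Let $\bar A$ be the union of $A$ and all the prefixes, so that $|\bar A|\le2|A|$.

\begin{lem}\label{l:marginal}
The density of $(\gamma_p)_{p\in\bar A}$ is at most $D^{C|A|}\prod_\ell n_\ell!$.
\end{lem}

\Pf Divide $\bar A$ into \emph{runs}, which are the maximal intervals in the union of the prefixes, and single positions outside the prefixes. By successive conditioning, the density is at most the product of the bounds \eqref{e:interval} for these intervals. For a single position we take $s=h=1$.

\emph{The factors $R_{p_1}/\rho$.} Let an interval start at $p_1>1$, and let $p_1-1$ have rank $q$ in block $\ell$. Then $q>n_\ell$. By the maximality of $n_\ell$, for every $q'\in(n_\ell,q]$ more than half of the ranks in $(n_\ell,q']$ lie outside $\bar A$. By \eqref{e:R}, $\dist(v_{p_1},Z)$ is at least half the Euclidean norm of the coefficients of these positions.

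If $\ell\ge1$ and $q\le f_\ell$, we can thus take $\rho=\Lambda_\ell q\sqrt{q-n_\ell}/12$, and
$$R_{p_1}/\rho\le C\sqrt{q/(q-n_\ell)}.$$
If $g$ intervals correspond in this way to level $\ell$, their values of $q$ are distinct. So the product of their factors is at most $C^g\binom{n_\ell+g}{g}\le C^g2^{n_\ell+g}$.

Suppose now that $p_1-1$ lies in a ramp. Let $b\ge0$ be the number of consecutive positions of $\bar A$ that immediately precede $p_1$. These lie in the same block and outside its prefix. The position before them is outside $\bar A$, and its coefficient is at least $C^{-b-1}\bar t_{p_1-1}$.

This loses a factor $C^{b}$, which we must not pay again at each of many consecutive positions. So we regroup: single positions $p$ such that $p-1$ lies in a ramp are joined into maximal intervals, called \emph{clusters}, and a cluster followed immediately by a run is kept separate from it. We apply Lemma \ref{l:interval} to a cluster as follows.

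Let $X=\Lambda_\ell f_\ell^{3/2}$. If $n_\ell\ge f_\ell/2$ and $\ell\ge1$, we treat the positions of the clusters of this ramp one by one, with $\rho=\Lambda_\ell/2$. The $O(\log m)$ factors $R_{p_1}/\rho\le Cm^2$, including that of a run which follows the ramp, cost $e^{O(\log^2m)}\le2^{n_\ell}$ in all.

If $n_\ell<f_\ell/2$ and $\ell\ge1$, the level alone gives $\dist(v_{p_1},Z)\ge X/C$. By \eqref{e:rampR}, a position $p$ of a cluster with $\bar t_{p-1}\le X$ can then be treated alone, at cost $CD$. The rest of the cluster is one interval, for which we take $h=1$. For it $R_{p+1}/w_p\le CD$ and $R_{p_1}/\rho\le C^{b+1}$. The same bound on $R_{p_1}/\rho$ holds for a run that follows the ramp. In block $0$ we always have $\bar t_{p-1}>X$, and the last two sentences apply as well. Each position of $\bar A$ is counted in at most two of the numbers $b$.

In total, the single positions, the clusters and the factors $R_{p_1}/\rho$ of the runs contribute at most $D^{C|A|}$. For a run that follows block $\ell$, our choice of $\rho$ can be taken at least $\Lambda_\ell/2$.

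\emph{The other factors of a run.} Consider a run with $s$ positions that meets $\nu$ blocks. Let $n$ be the length of its first prefix. Take $h=1$ if $n\le2D$, which includes the case $p_1=1$. Otherwise take $h=\lfloor n/\log m\rfloor$. In both cases $h\ge n/(2D)$.

If $h>1$, all prefixes of the run but the last are whole blocks, of length at least $n/2$. So $\nu n\le3s$. Also $\Delta/\rho\le m^{3\nu}$, and therefore
$$(\Delta/\rho)^{h-1}h^{h/2}\le m^{4\nu h}\le e^{12s}.$$
For ordinary $p$ in a level we have $R_{p+1}/w_p=10Dq_p^{3/2}$. For closing $p$ this quotient is at most $e^d$ by \eqref{e:sizes}, and a run that contains $p$ has $s>10d$. The ramp of a block $\ell\ge1$ contributes $e^{O(\log^2m)}\le2^{f_\ell}$ by \eqref{e:rampR}, and a run that meets it contains level $\ell$. In block $0$ each quotient is at most $CD$. So the remaining factors in \eqref{e:interval} are bounded by
\begin{equation}\label{e:run}
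D^{Cs}\prod_{p\in\text{run}}q_p\cdot\prod_{p\in\text{run}}\sqrt{q_p/n}.
\end{equation}

If $\nu=1$, the last product is at most $1$. Otherwise let $\beta$ be the class of the first block, with $\beta=0$ for block $0$. Then $n\ge D^\beta$, and a position in a block of class $\beta+i$ has $q_p/n\le CD^i$. If the run meets class $\beta+2$, it contains all of class $\beta+1$. Since the sizes of the classes decrease geometrically, the run has at most $C2^{-i}s$ positions of class $\beta+i$ for each $i\ge0$. Hence the last product in \eqref{e:run} is at most $D^{Cs}$. The products $\prod q_p$ over all runs give $\prod_\ell n_\ell!$. \eop

The factorials disappear when we forget the order of the letters. This is the purpose of (E4).

\begin{thm}\label{t:spread}
For every $s\ge1$ and every Borel set $E\subset(\R^m)^s$,
$$\sum_{i_1,\dots,i_s\text{ distinct}}\mathbb P\big\{(\gamma_{i_1},\dots,\gamma_{i_s})\in E,\ \text{not abandoned}\big\}\le\big(D^C\sqrt m\big)^s\mu^{s}(E).$$
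\end{thm}

\Pf Call a sequence of $n$ vectors \emph{legible} for block $\ell$ if, placed at its first $n$ positions, it satisfies (E4) for some values of the rounded coefficients. These are known in advance, except at the three closing positions, where each has at most $m$ possible values.

Any $n$ distinct vectors have at most $D^{Cn}$ legible orderings. Indeed, put $n'=\min(n,D^2)$. The first $n'$ vectors can be chosen and ordered in at most $2^nD^{2n}$ ways. At each later position $p$ of the level, the vector must be the only remaining one in $S_p$, and $S_p$ is determined by the preceding vectors and the rounded coefficients. The at most $m^3$ choices of these coefficients matter only when $n>10d$. The $O(\log m)$ vectors left for the ramp can be ordered in at most $D^n$ ways.

Given $(i_1,\dots,i_s)$, let $A=\{i_1,\dots,i_s\}$. The \emph{type} of the tuple records, for each entry, the position itself if it is outside the prefixes, and only its block otherwise. If $s_\ell$ entries lie in the prefix of block $\ell$, then $n_\ell=\min(2s_\ell,F_\ell)$. So the type determines $\bar A$.

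Fix a type. The density of $(\gamma_{i_1},\dots,\gamma_{i_s})$ is obtained from that of $(\gamma_p)_{p\in\bar A}$ by integrating over $n_\ell-s_\ell$ further vectors in each prefix. If we sum over all orderings of the $n_\ell$ vectors of each prefix, every tuple of this type is counted $\prod(n_\ell-s_\ell)!$ times. Only legible orderings contribute. By Lemma \ref{l:marginal}, the sum of the densities over this type is at most
$$D^{Cs}\prod_\ell\frac{n_\ell!}{(n_\ell-s_\ell)!}\le D^{Cs}\prod_\ell F_\ell^{s_\ell}.$$
The sum over all types is at most $D^{Cs}(L+\sum_\ell F_\ell)^s=D^{Cs}(2L)^s$. Now use \eqref{e:sizes}. \eop

\section{Gaussian Matrices Satisfy the Three Conditions.}\label{S6}

\subsection{Finding a bridge in a Gaussian sample}
We use the following standard form of \cite[Theorem 1.1]{FKNP}.

\begin{thm}[Frankston, Kahn, Narayanan and Park]\label{t:FKNP}
There is an absolute constant $C_1$ with the following property. Let $\mathcal S$ be a random subset with $L\ge2$ elements of a finite set, and suppose that $\mathbb P\{Y\subset\mathcal S\}\le\kappa^{|Y|}$ for every set $Y$. If each element is retained independently with a probability at least $C_1\kappa\log L$, then with probability at least $1/2$ the retained elements contain a possible value of $\mathcal S$.
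\end{thm}

\begin{cor}\label{c:sample}
Fix $\phi_a,\phi_b,\phi_c,\phi_j$ as in Section \ref{S4}. With probability at least $1/4$, a sample of $\lceil D^C\sqrt m\,\rceil$ independent standard Gaussian vectors contains, after normalization, the $L$ free letters of a bridge.
\end{cor}

\Pf Let $\mathcal O\subset(\R^m)^L$ be the set of tuples that give a bridge, with $\phi_j$ inserted after the three closing positions. It is open. Condition the random bridge on not being abandoned. By Lemma \ref{l:prob} it lies in $\mathcal O$, and the bound of Theorem \ref{t:spread} becomes $R^s\mu^s(E)$ with $R=2D^C\sqrt m$.

Using the Gaussian quantiles in each coordinate, divide $\R^m$ into $M$ cells of measure $1/M$. As $M\to\infty$, the cell of any given point shrinks to that point. So, for large $M$, with probability at least $1/2$ the $\gamma_p$ lie in distinct cells whose product is contained in $\mathcal O$. Condition on this too, and let $\mathcal S$ be the set of these cells. It satisfies the hypothesis of Theorem \ref{t:FKNP} with $\kappa=2R/M$.

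Take a Gaussian sample whose size is Poisson with mean $\lambda=4C_1R\log L$. It occupies the cells independently, each with probability $1-e^{-\lambda/M}\ge\lambda/(2M)$ for large $M$. Hence it contains a tuple of $\mathcal O$ with probability at least $1/2$. Its size exceeds $4\lambda$ with probability at most $1/4$. \eop

\subsection{Proof of Theorem \ref{t:main}}
By Theorem \ref{t:det} it is enough to verify the three conditions. By \eqref{e:cap}, (G1) fails with probability at most $N^2e^{-\sqrt m/2}\le N^{-2}$.

For (G2), fix $J$ and condition on its columns. Every triple in (G2) is within $O(m^{-2})$ of one of $m^{O(D)}$ fixed orthonormal triples in their span. The sides of a box in (G2) are longer than $10/m$. So it contains a box with corners in $m^{-1}\mathbb Z^3$, with at least an eighth of its volume, at distance at least $1/m$ from its boundary. Thus it suffices to treat these triples and these boxes.

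For $l\notin J$, the Lebesgue density of $\sqrt m\,(\ip{\phi_l}{u_i})_{i\le3}$ is at least $1/C$ on $[-50,50]^3$. Since there are $m^{O(D)}$ sets $J$, condition (G2) fails with probability at most
$$m^{O(D)}\exp\Big(-\frac{k-D}{C\sqrt m\,D^2}\Big)\le N^{-2}.$$

For (G3), fix $a,b,c,j$ and condition on their columns, which we may assume to satisfy (G1). The set $\G\setminus\{a,b,c\}$ contains at least $30\log N$ disjoint samples as in Corollary \ref{c:sample}. So its columns give a bridge, except with probability $(3/4)^{30\log N}\le N^{-8}$. Choose the bridge whose tuple of indices is lexicographically first. Choose $v^\pm$ as the first suitable pair in a fixed countable dense subset of $\mathcal C^2$.

It remains to extend (B1) to the other columns. If the index $l\notin\{a,b,c,j\}$ is not used by the chosen bridge, then this bridge is also the first among those that avoid $l$. The latter is independent of $\phi_l$. By (B2) and \eqref{e:cap}, the probability that $l$ is unused and $\phi_l$ violates (B1) is at most $4(L+4)e^{-\sqrt m/2}\le N^{-9}$.

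Summing over $l$ and over $a,b,c,j$, we see that (G1) holds and (G3) fails with probability at most $2N^{-4}$. The total probability of failure is less than $1/N$. \eop

\begin{thebibliography}{99}

\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol. 28, pp. 253--263, 2008.

\bibitem{BlDa} T. Blumensath, M. E. Davies, ``Stagewise weak gradient pursuits,'' \emph{IEEE Trans. Signal Process.}, vol. 57, pp. 4333--4346, 2009.

\bibitem{BD} C. Bonatti, L. J. D\'{\i}az, ``Persistent nonhyperbolic transitive diffeomorphisms,'' \emph{Ann. of Math.}, vol. 143, pp. 357--396, 1996.

\bibitem{CT} E. Cand\`es, T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inform. Theory}, vol. 51, pp. 4203--4215, 2005.

\bibitem{DMA} G. Davis, S. Mallat, M. Avellaneda, ``Adaptive greedy approximations,'' \emph{Constr. Approx.}, vol. 13, pp. 57--98, 1997.

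\bibitem{Don} D. L. Donoho, ``For most large underdetermined systems of linear equations the minimal $\ell^1$-norm solution is also the sparsest solution,'' \emph{Comm. Pure Appl. Math.}, vol. 59, pp. 797--829, 2006.

\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan, J. Park, ``Thresholds versus fractional expectation-thresholds,'' \emph{Ann. of Math.}, vol. 194, pp. 475--495, 2021.

\bibitem{GV} R. Gribonval, P. Vandergheynst, ``On the exponential convergence of Matching Pursuits in quasi-incoherent dictionaries,'' \emph{IEEE Trans. Inform. Theory}, vol. 52, pp. 255--261, 2006.

\bibitem{HV} E. Hern\'andez, D. Vera, ``Greedy type algorithms for RIP matrices. A study of two selection rules,'' arXiv:1305.6954, 2013.

\bibitem{KS} J. M. Klusowski, J. W. Siegel, ``Sharp convergence rates for Matching Pursuit,'' preprint, 2023.

\bibitem{KR} S. Kunis, H. Rauhut, ``Random sampling of sparse trigonometric polynomials II: Orthogonal Matching Pursuit versus Basis Pursuit,'' arXiv:math/0604429.

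\bibitem{LSK} Y. Luo, M. Spindler, J. Kueck, ``High-dimensional $L_2$-Boosting: rate of convergence,'' arXiv:1602.08927.

\bibitem{MZ} S. Mallat, Z. Zhang, ``Matching pursuits with time-frequency dictionaries,'' \emph{IEEE Trans. Signal Process.}, vol. 41, pp. 3397--3415, 1993.

\bibitem{Ra} H. Rauhut, ``On the impossibility of uniform sparse reconstruction using greedy methods,'' \emph{Sampl. Theory Signal Image Process.}, vol. 7, pp. 197--215, 2008.

\bibitem{Tr} J. A. Tropp, ``Greed is good: algorithmic results for sparse approximation,'' \emph{IEEE Trans. Inform. Theory}, vol. 50, pp. 2231--2242, 2004.

\bibitem{Vo} M. Vogt, ``On the differences between $L_2$Boosting and the Lasso,'' arXiv:1812.05421, 2018.

\bibitem{Zh} T. Zhang, ``Sparse recovery with Orthogonal Matching Pursuit under RIP,'' \emph{IEEE Trans. Inform. Theory}, vol. 57, pp. 6215--6221, 2011.

\end{thebibliography}
\end{document}
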